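# Revealing the Numerical Rank in Few Passes: A Fourth-Power Chebyshev Law for Adaptive Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized factorizations such as the projection-based partial QLP (PbP-QLP) reveal the numerical rank in a few passes if the singular values have a large gap. We determine how large the gap must be. An algorithm makes $p$ passes over a real $n\times n$ matrix. In each pass it takes $s\ge n$ arbitrary exact linear measurements, chosen in view of the earlier answers. We prove that revealing the rank at gap $\gamma$ with probability $2/3$ requires $s\ge n^2/((2p)^C\,T_p(\gamma)^4)$, where $T_p$ is the Chebyshev polynomial and $C$ is an absolute constant. For ranks up to $k$, $s=O(n^2/T_p(\gamma)^4+nk)$ suffices. The algorithm uses only the starting block and the triangular factors that PbP-QLP already produces. As a consequence, for $500n\le s\le n^2$, the best approximation factor for the spectral norm is $(n^2/s)^{1/(4p)}$ up to an absolute constant. This was known for $p=1$. For fixed $\gamma>1$ and $s=n^{2-\beta}$ with fixed $0<\beta<1$, the optimal number of passes is $(1+o(1))\,\beta\ln n/(4\operatorname{arccosh}\gamma)$, half of what the standard Lanczos analysis gives.

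## I. Introduction

Model order selection, subspace methods and low-rank compression all begin by counting the singular values that exceed a tolerance. For a large matrix, much of the cost of this count lies in the passes over the data.

Kaloorazi and Chen [1] proposed PbP-QLP, a randomized and pivot-free version of Stewart's QLP decomposition [2]. It multiplies a Gaussian block of $d$ columns alternately by $A^T$ and $A$, and computes an unpivoted QR factorization after each product. They argue that the last triangular factor displays the rank if the spectral gap is substantial, or if enough power iterations are used. This leaves a basic question open. For a given number of passes and a given sketch size, what is the smallest gap at which *any* method can reveal the rank?

### A. Our Contributions

A *$p$-pass algorithm of width $s$* accesses $A\in\mathbb R^{n\times n}$ as follows. In each pass it chooses $s$ matrices $X_1,\dots,X_s$ and receives the exact values $\operatorname{tr}(X_i^TA)$. The choice is any measurable function of the earlier answers and of private randomness. All other computation is free. This is the adaptive sensing model of [9]. A product of $A$ or $A^T$ with $d$ vectors is a pass of width $nd$, so the model contains PbP-QLP, the randomized SVD and block Krylov methods. It also contains entry sampling and arbitrary linear sketches.

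The algorithm *reveals ranks up to $k$ at gap $\gamma>1$* if it has the following property. Suppose it is given $\tau>0$, and $A$ has no singular value in $(\tau,\gamma\tau)$ and at most $k$ singular values above $\tau$. Then it returns their number with probability at least $2/3$. Let $s_k(n,p,\gamma)$ be the least $s\ge n$ for which such an algorithm exists.

Our main result, Theorem 3, is
$$
\frac{1}{(2p)^{C}}\,\frac{n^2}{T_p(\gamma)^4}\;\le\; s_k(n,p,\gamma)\;\le\; C\Big(\frac{n^2}{T_p(\gamma)^4}+nk\Big)
\tag{1}
$$
for all $p\ge1$, $\gamma>1$ and $1\le k\le n$. Since $T_p(\gamma)$ grows exponentially in $p$ and the loss is only polynomial, (1) gives both the exact exponent for each fixed $p$ and the exact leading constant for each fixed $\gamma$ (Corollary 1).

The lower bound is the main contribution. It follows from a threshold for detecting a rank-one spike in Gaussian noise by adaptive measurements (Theorem 2). The upper bound comes from a short post-processing step for PbP-QLP. For fixed $p$, it reduces the required gap from order $(n/d)^{1/(2p)}$ to order $(n/d)^{1/(4p)}$.

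### B. Notation

Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are listed in nonincreasing order. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\ell$ for the $L^\ell$ norm of a random variable. Matrices of order $n$ are identified with vectors in $\mathbb R^n\otimes\mathbb R^n$. Absolute constants $C,c$ may change between lines. Recall that $T_p(\cosh a)=\cosh(pa)$.

Section II reviews earlier work, Section III gives the algorithm, Section IV states the results and Section V concludes. The proofs are in the appendices.

## II. Related Works

### A. Randomized Methods

The standard analyses of subspace iteration [3] and of Lanczos and block Krylov methods [4], [5] wait until the computed subspace captures a leading singular vector. This requires roughly $\gamma^{2p}\gtrsim n/d$ and $T_p(\gamma)^2\gtrsim n/d$, respectively.

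It is known that a sketch can carry spectral information without capturing singular vectors. Andoni and Nguyen [6] approximate the spectral norm within a factor $\gamma$ in one pass of width $O(n^2/\gamma^4)$. Kong and Valiant [7] estimate spectral moments from few samples. Swartworth and Woodruff [8] estimate the eigenvalues of $M$ from $\Phi^TM\Phi$ after subtracting a multiple of the identity. Our upper bound applies this last idea to a polynomial in $AA^T$, with a shift that gives multiplicative bounds.

### B. Lower Bounds

Li and Woodruff [9] proved the matching one-pass bound $\Omega(n^2/\gamma^4)$ by a truncated second moment argument. Yang [10] has recently obtained near-optimal one-pass bounds for Schatten norms.

Kacham and Woodruff [9, second paper] treat adaptive measurements. They show that *recovering* a spike requires $\Omega(\log(n^2/s)/\log\log n)$ passes. A recovery bound does not imply a bound for revealing the rank, and we shall see that the two thresholds differ. For the narrower model of matrix–vector products, see Simchowitz, El Alaoui and Recht [11], Bakshi and Narayanan [12], and Zhang et al. [13]. To our knowledge, the exponent $4p$ was not known for any $p\ge2$, nor was the leading constant in the number of passes.

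We use the spiked distribution of [9], and Lemma 2 follows the round-by-round information strategy of [9], [11]. Second moments at a prescribed overlap, and their relation to Hermite expansions, appear in the Franz–Parisi criterion [14]. The new ingredient is Lemma 3, which carries such a second moment through an adaptive pass with almost no loss.

## III. Rank Estimation from the Triangular Factors

### A. Computation of the Estimates

Algorithm 1 performs the block products and QR factorizations of PbP-QLP, where $p=2q+2$ for power parameter $q$. It also accumulates the intermediate triangular factors, which PbP-QLP discards.

**Algorithm 1.** *Input:* $A\in\mathbb R^{n\times n}$ and integers $p\ge1$, $d\le n$.

1. Draw a standard Gaussian $\Phi\in\mathbb R^{n\times d}$. Set $Q_0=\Phi$, $S_0=I$ and $W_0=\Phi^T\Phi$.
2. For $t=1,\dots,p$:
   - compute an unpivoted QR factorization $Q_tR_t$ of $A^TQ_{t-1}$ if $t$ is odd, and of $AQ_{t-1}$ if $t$ is even;
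   - set $S_t=R_tS_{t-1}$ and $W_t=S_t^TS_t$.
3. Return $W_0,\dots,W_p$.

By induction, $Q_tS_t$ is the result of applying the first $t$ products to $\Phi$. Hence $W_t=\Phi^T(AA^T)^t\Phi$. For a symmetric matrix $W$ of order $d$, put
$$\Delta_i(W)=\lambda_i(W)-\lambda_d(W).$$
We estimate $\sigma_i(A)$ by
$$\hat\sigma_i=\big(4\Delta_i(W_p)/d\big)^{1/(2p)}.\tag{2}$$

The subtraction is the source of the gain. A tail of $n$ singular values of size one adds about $nI$ to $W_p$, but changes the differences $\Delta_i$ by only $O(\sqrt{nd})$.

### B. Chebyshev-Coupled Estimates

Given $\tau>0$, write $T_p(z/\tau)^2=\sum_{t=0}^pc_tz^{2t}$ and form $W^\tau=\sum_tc_tW_t$. We *accept* an index $i\le d/16$ if
$$\Delta_i(W^\tau)>40\sqrt{nd}.\tag{3}$$
The estimated rank is the number of accepted indices. The tolerance is not needed until the passes are complete.

## IV. Theoretical Analysis

### A. The Triangular Factors Reveal the Rank

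**Lemma 1.** *Let $M\succeq0$ have order $n$, and let $\Phi\in\mathbb R^{n\times d}$ be standard Gaussian with $d\le n$. With probability at least $1-de^{-d/50}$, for all $i\le d/16$,*
$$\tfrac14 d\,\lambda_i(M)\le\Delta_i(\Phi^TM\Phi)\le40\sqrt{nd}\,\lambda_i(M).$$

**Theorem 1.** *Fix $A\in\mathbb R^{n\times n}$. Each of the following holds with probability at least $1-de^{-d/50}$, simultaneously for all $i\le d/16$.*

*(a) $\sigma_i\le\hat\sigma_i\le(160\sqrt{n/d})^{1/(2p)}\sigma_i$.*

*(b) For fixed $\tau>0$ and $\gamma>1$ with $T_p(\gamma)^2>160\sqrt{n/d}$, test (3) accepts $i$ if $\sigma_i\ge\gamma\tau$ and rejects $i$ if $\sigma_i\le\tau$.*

*Proof.* See Appendix A for both statements.

**Remark 1.** The factor $L$ of PbP-QLP does not attain (a). Take $A=\operatorname{diag}(\gamma,1,\dots,1)$ and $d\le n/4$. The singular values of $L$ are those of $A\bar P$, where $\bar P$ is an orthonormal basis for the range of $A^{p-1}\Phi$. With probability at least $1-2e^{-cd}$,
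$$|\bar P^Te_1|^2\le\gamma^{2p-2}|\Phi^Te_1|^2/\sigma_d(\Phi)^2\le C\gamma^{2p-2}d/n .$$
All singular values of $L$ then lie in $[1,(1+C\gamma^{2p}d/n)^{1/2}]$. Thus $L$ shows no gap of a factor two until $\gamma^{2p}\gtrsim n/d$.

### B. Undetectability of a Spike

Let $G\in\mathbb R^{n\times n}$ and $x=(u,v)\in\mathbb R^{2n}$ be independent and standard Gaussian. For $\alpha\ge1$, set
$$\theta(x)=\omega\,u\otimes v,\qquad\omega=\alpha/\sqrt n .$$
The *null model* is $A=G$, and the *spiked model* is $A=G+\theta(x)$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $\alpha\ge1$, $s\ge n$ and*
$$(2p)^C\alpha^{4p}s\le n^2,\tag{4}$$
*then the output laws of any $p$-pass algorithm of width $s$ under the two models are within total variation distance $1/10$.*

*Proof.* See Appendix D.

We now set up the two lemmas used in the proof. In the lower bound, $d$ denotes $s/n$.

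Fix the private randomness. Orthonormalize the measurements against one another and against all earlier ones, padding each pass to exactly $s$ measurements. Pass $t$ then returns $\Pi_tA$. Here $\Pi_t$ is an orthogonal projector of rank $s$ on $\mathbb R^n\otimes\mathbb R^n$, determined by the earlier answers, and $\Pi_{\le t}=\Pi_1+\dots+\Pi_t$ is again a projector.

Given $x$ and the past, $\Pi_tA$ is Gaussian with mean $\Pi_t\theta(x)$ and covariance $\Pi_t$. For fixed $x$, the likelihood ratio of the first $t$ answers against the null model is therefore
$$L_t(x)=\exp\big(\langle A,\Pi_{\le t}\theta(x)\rangle-\tfrac12|\Pi_{\le t}\theta(x)|^2\big).$$

**Lemma 2.** *Let $n\ge2p+2$ and $ps\le n^2$. Let $\mathcal N$ be the event $\{|u|^2,|v|^2\le(1+1/p)n\}$. In the spiked model, for $t\le p$,*
$$\mathbb E\big[\,|\Pi_{\le t}\theta(x)|^2\mid\mathcal N\,\big]\le21p^3\alpha^{2t}d .$$
*If the algorithm outputs a matrix $Q$ with at most $d$ orthonormal columns, then $\mathbb E[\,|Q^Tu|^2\mid\mathcal N]\le Cp^3\alpha^{2p}d$.*

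*Proof.* See Appendix B.

For $0\preceq\Gamma\preceq I$, let $\mathbb E_\Gamma$ denote expectation over jointly Gaussian standard vectors $x,x'\in\mathbb R^{2n}$ with cross-covariance $\Gamma$. For $f\in L^2$, let $F_k=\nabla_z^k\,\mathbb Ef(x+z)|_{z=0}$ be its Hermite coefficient tensors. Mehler's formula gives
$$\mathcal E_\Gamma(f):=\mathbb E_\Gamma[f(x)f(x')]=\sum_{k\ge0}\frac{\langle F_k,\Gamma^{\otimes k}F_k\rangle}{k!}.\tag{5}$$
The first expression shows that $\mathcal E_\Gamma(f)$ increases with $f$ when $f\ge0$. The second shows that it increases with $\Gamma$ in the semidefinite order.

For a projector $\Pi$, define the block diagonal matrix $\bar\Pi$ of order $2n$ by
$$z^T\bar\Pi z=\frac1n\sum_{j=1}^n\big(|\Pi(z_u\otimes e_j)|^2+|\Pi(e_j\otimes z_v)|^2\big),\qquad z=(z_u,z_v).$$
Its two blocks are the normalized partial traces of $\Pi$. Hence $\bar\Pi$ is linear in $\Pi$, and $0\preceq\bar\Pi\preceq I$.

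**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1/4$, $\Lambda=\varepsilon^{-C_0}$ and $\alpha\ge1$. Let $\Pi$ be an orthogonal projector of rank at most $nd$. Let $\Gamma=\operatorname{diag}(\Gamma_u,\Gamma_v)$ satisfy $0\preceq\Gamma\preceq rI$, and let $K$ be an integer. Assume*
$$1\le d\le K,\qquad\Lambda\alpha^2r\le1,\qquad\Lambda\alpha^4K\le n .$$
*If $f\ge0$ is bounded and vanishes wherever $|\Pi\theta(x)|^2>K/6$, then*
$$\mathbb E_\Gamma\big[f(x)f(x')e^{\langle\theta(x),\Pi\theta(x')\rangle}\big]\le e^{\varepsilon+\Lambda\alpha^4r^2d}\;\mathbb E_\zeta\,\mathcal E_{\Gamma'+\zeta I}(f)+2^{1-K}\|f\|_\infty^2,\tag{6}$$
*where*
$$\Gamma'=(1+\varepsilon)\Gamma+\alpha^2r(\bar\Pi+\varepsilon I).$$
*The random variable $\zeta\in[0,\varepsilon]$ has a law depending only on $\varepsilon,\alpha,K,n$, and $\mathbb P(\zeta^2>\Lambda\alpha^4t/n)\le e^{-t}$ for $t\ge0$.*

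*Proof.* See Appendix C.

**Remark 2.** Inequality (6) trades one pass for an increase in correlation. The increase occurs almost entirely in the measured directions, and the matrices $\bar\Pi_t$ sum to at most $I$. This lets us charge a factor close to $\alpha^2$ per pass, rather than $1+\alpha^2$. The exponent in (6) is quadratic in the correlation, which produces $\alpha^{4p}$.

### C. The Fourth-Power Law

**Theorem 3.** *There is an absolute constant $C$ such that (1) holds for all $p\ge1$, $\gamma>1$ and $1\le k\le n$.*

We say that an algorithm *approximates a norm within $\gamma$* if, for every $A$, its output lies between the norm and $\gamma$ times the norm with probability at least $2/3$.

**Corollary 1.**

*(a) For every $p\ge1$ and $500n\le s\le n^2$, the best factor within which a $p$-pass algorithm of width $s$ approximates the spectral norm lies between $c(n^2/s)^{1/(4p)}$ and $C(n^2/s)^{1/(4p)}$.*

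*(b) Fix $\gamma>1$, $0<\beta<1$ and $k\ge1$, and let $s=\lfloor n^{2-\beta}\rfloor$. As $n\to\infty$, the least number of passes that reveals ranks up to $k$ at gap $\gamma$ is*
$$(1+o(1))\,\frac{\beta\ln n}{4\operatorname{arccosh}\gamma}.$$
*The same formula holds for approximating the spectral norm within $\gamma$.*

*(c) For fixed $p$ and real $m>4p$, approximating the Schatten $m$-norm within a constant requires width $\Omega(n^{2-4p/m})$.*

*Proof.* See Appendix E for the theorem and the corollary.

**Remark 3.** By Lemma 2, capturing a constant fraction of $|u|^2$ in $d$ columns requires $p^3\alpha^{2p}s\gtrsim n^2$. Fix $\alpha>1$ and let $s=n^{2-\beta}$ as in (b). Locating the spike then takes at least $(1-o(1))\beta\ln n/(2\ln\alpha)$ passes. The spiked matrix has gap at least $\cosh(\ln\alpha)-o(1)$ by the argument in Appendix E. So (b) reveals its rank in half that many passes.

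### D. Computational Cost

Algorithm 1 makes $p$ passes and uses $O(pn^2d)$ operations, like PbP-QLP. Forming the matrices $W_t$ adds $O(pd^3)$ operations. Each of (2) and (3) needs the eigenvalues of one symmetric matrix of order $d$, and no further access to $A$. All statements concern exact arithmetic. The products $S_t$ can be ill-conditioned, and we do not analyze rounding errors.

## V. Conclusion

For bounded rank and widths of at least $n$, the number of linear measurements per pass needed to reveal the rank at gap $\gamma$ is $n+n^2/T_p(\gamma)^4$, up to a factor polynomial in $p$. The block products made by PbP-QLP attain this bound once all their triangular factors are used. It remains open whether the polynomial factor can be removed, and what happens at widths below $n$.

## Appendix A: Proofs of Lemma 1 and Theorem 1

Throughout the appendices we use the following Gaussian estimates [15].

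- An $L$-Lipschitz function of a standard Gaussian vector $g$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
- Consequently $\|\,|Mg|\,\|_\ell\le\|M\|_F+C\sqrt\ell\,\|M\|$ for $\ell\ge2$.
- For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the bounds $\sigma_1\le\sqrt a+\sqrt b+t$ and $\sigma_b\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$.

Put $\mu_j=\lambda_j(M)$. By rotation invariance, $W=\Phi^TM\Phi=\sum_j\mu_j\phi_j\phi_j^T$ with independent standard Gaussian $\phi_j\in\mathbb R^d$. Let $W_{\ge i}$ be the sum over $j\ge i$, and fix $i\le d/16$.

*Upper bound.* Weyl's inequalities give $\lambda_i(W)\le\lambda_1(W_{\ge i})$ and $\lambda_d(W)\ge\lambda_d(W_{\ge i})$. Since $\mathbb EW_{\ge i}$ is a multiple of $I$,
$$\Delta_i(W)\le2\|W_{\ge i}-\mathbb EW_{\ge i}\|.$$
At a fixed unit vector, the centered quadratic form is $\sum_{j\ge i}\mu_j(g_j^2-1)$. By [16, Lemma 1], its modulus exceeds $\mu_i(2\sqrt{nt}+2t)$ with probability at most $2e^{-t}$. Take $t=3d$ and a $1/4$-net of at most $9^d$ unit vectors. Except with probability $2e^{-0.8d}$,
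$$\Delta_i(W)\le4\mu_i(2\sqrt{3nd}+6d)\le40\mu_i\sqrt{nd}.$$

*Lower bound.* Let $w=\lambda_{d-i}(W_{\ge i+1})$. Since $W-W_{\ge i+1}$ has rank at most $i$, we have $\lambda_d(W)\le w$.

Compress $W$ to the span of the leading $d-i$ eigenvectors of $W_{\ge i+1}$. This span is independent of $\phi_1,\dots,\phi_i$. The compression therefore dominates $wI+\mu_iNN^T$, where $N$ is a standard Gaussian $(d-i)\times i$ matrix. Thus $\lambda_i(W)\ge w+\mu_i\sigma_i(N)^2$. Moreover, $\sigma_i(N)\ge\sqrt d/2$ except with probability $e^{-d/50}$. A union bound over $i$ proves Lemma 1.

For Theorem 1(a), take $M=(AA^T)^p$. For (b), take $M=T_p((AA^T)^{1/2}/\tau)^2$, so that $\Phi^TM\Phi=W^\tau$. If $\sigma_i\le\tau$, then $\lambda_i(M)\le1$. If $\sigma_i\ge\gamma\tau$, then $\lambda_i(M)\ge T_p(\gamma)^2$. ∎

## Appendix B: Proof of Lemma 2

Condition on values of $|u|$ and $|v|$ allowed by $\mathcal N$. Then $\theta=\alpha'n^{-1/2}\,\tilde u\otimes\tilde v$ with $\alpha'\le\bar\alpha:=(1+1/p)\alpha$. The pair $(\tilde u,\tilde v)$ has the uniform law $\mu$ on a product of two spheres of radius $\sqrt n$.

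This manifold has Ricci curvature $(n-2)/n$. The transportation inequality of Otto and Villani [17] therefore gives, for every probability measure $\mu'$,
$$\mathcal W_2(\mu',\mu)^2\le\frac{2n}{n-2}\,\mathrm{KL}(\mu'\,\|\,\mu),$$
where $\mathcal W_2$ is the quadratic Wasserstein distance for the geodesic metric.

For tangent vectors $a\perp\tilde u$ and $b\perp\tilde v$,
$$|a\otimes\tilde v+\tilde u\otimes b|^2=n(|a|^2+|b|^2).$$
Hence $|\Pi\theta|$ is $\bar\alpha$-Lipschitz for every fixed projector $\Pi$. Also $\int|\Pi\theta|^2d\mu\le\bar\alpha^2\operatorname{rank}(\Pi)/n$.

Let $a_t^2=\mathbb E|\Pi_{\le t}\theta|^2$, with $a_0=0$, and let $\mu_t$ be the posterior after $t$ passes. The mutual information $\mathbb E\,\mathrm{KL}(\mu_t\|\mu)$ is at most $\mathbb E\log L_t=a_t^2/2$. Therefore
$$\mathbb E\,\mathcal W_2(\mu_t,\mu)^2\le\frac n{n-2}\,a_t^2 .$$

For $t<p$, the projector $\Pi_{\le t+1}$ is determined by the first $t$ answers and has rank at most $pnd$. Couple $\mu_t$ optimally with $\mu$ and apply Minkowski's inequality. This gives
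$$a_{t+1}\le\bar\alpha\Big(\sqrt{pd}+\sqrt{\tfrac n{n-2}}\;a_t\Big).$$
It follows that
$$a_t^2\le p^3d\,\bar\alpha^{2t}\big(\tfrac n{n-2}\big)^p\le e^3p^3\alpha^{2t}d .$$

The function $|Q^T\tilde u|$ is $1$-Lipschitz, and its mean square under $\mu$ is at most $d$. The same coupling bounds its root mean square by $\sqrt d+\sqrt{n/(n-2)}\,a_p$. Since $|u|^2\le2n$, the second claim follows. ∎

## Appendix C: Proof of Lemma 3

We use Nelson's hypercontractive inequalities [18] in the form
$$\|f\|_{2+\varepsilon}^2\le\sum_k\frac{(1+\varepsilon)^k|F_k|^2}{k!},\qquad \mathcal E_{rI}(f)\le\|f\|_{1+r}^2\quad(0\le r\le1).\tag{7}$$
The first also holds for Hilbert-valued $f$, because the Ornstein–Uhlenbeck operator has a positive kernel.

Put $\varepsilon_0=\varepsilon/20$. We take $C_0$ large enough that $\Lambda$ exceeds each of the finitely many fixed polynomials in $1/\varepsilon$ that arise below.

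Write $x=y+\xi$ and $x'=y+\xi'$, where $y\sim N(0,\Gamma)$ and $\xi,\xi'\sim N(0,\Sigma)$ are independent and $\Sigma=I-\Gamma$. Let $Z=\langle\theta(x),\Pi\theta(x')\rangle$.

Whenever $f(x)f(x')\ne0$, we have $|Z|\le K/6$. Then $e^Z$ differs from its Taylor polynomial of degree $K$ by at most $\sum_{m>K}(e/6)^m\le2^{-K}$. Therefore
$$\mathbb E_{\xi,\xi'}[f(x)f(x')e^Z]\le S(y)+2^{-K}\|f\|_\infty^2,\qquad S(y)=\sum_{m\le K}\frac{\big|\mathbb E_\xi[f(x)(\Pi\theta(x))^{\otimes m}]\big|^2}{m!}.\tag{8}$$

**Step 1: the linearized measurement.** Define a linear map $\mathcal B$ by
$$\mathcal B(z\otimes y)=z_u\otimes y_v+y_u\otimes z_v .$$
It has norm $\sqrt2$. Let $J_yz=\omega\mathcal B(z\otimes y)$, so that $\|J_y\|\le\omega|y|$. Since $y_u$ and $y_v$ are independent and $\Gamma\preceq rI$,
$$\mathbb E\,J_y^T\Pi J_y\preceq\alpha^2r\,\bar\Pi .$$

Each entry of $J_y^T\Pi J_y$ is a quadratic form in $y$ whose matrix is a block of $\omega^2\mathcal B^T\Pi\mathcal B$. Summing the variances of the entries gives
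$$\mathbb E\|J_y^T\Pi J_y-\mathbb EJ_y^T\Pi J_y\|_F^2\le2r^2\omega^4\|\mathcal B^T\Pi\mathcal B\|_F^2\le8\alpha^4r^2d/n .$$

For $r>0$, put
$$\psi(y)=\big\|\Pi J_y\,[\alpha^2r(\bar\Pi+\varepsilon_0I)]^{-1/2}\big\|.$$
The last two estimates give $\mathbb E\psi\le1+\sqrt{8d/n}/\varepsilon_0\le1+\varepsilon_0$. Write $y=\Gamma^{1/2}\eta$ with $\eta$ standard Gaussian. As a function of $\eta$, $\psi$ is $(n\varepsilon_0)^{-1/2}$-Lipschitz. So the event $\mathcal G=\{\psi\le1+2\varepsilon_0\}$ satisfies
$$\mathbb P(\mathcal G^c)\le e^{-n\varepsilon_0^3/2}\le e^{-K}.$$
The complement $\mathcal G^c$ therefore contributes at most $e^{-K}e^{K/6}\|f\|_\infty^2\le2^{-K}\|f\|_\infty^2$ to the left side of (6).

On $\mathcal G$ we have $J_y^T\Pi J_y\preceq\alpha^2r(\bar\Pi+6\varepsilon_0I)$. Since $\|\Sigma-I\|\le\varepsilon_0$, this implies
$$\frac{\Sigma J_y^T\Pi J_y\Sigma}{1-3\varepsilon_0}\preceq D:=\alpha^2r(\bar\Pi+\varepsilon I).\tag{9}$$
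If $r=0$, then $y=0$, (9) is trivial, and we take $\mathcal G$ to be the whole space.

**Step 2: integration by parts.** Let $\bar f(y)=\mathbb E_\xi f(y+\xi)$ and $U_l=\Sigma^{\otimes l}\nabla^l\bar f(y)$. For a polynomial $\varphi$, Parseval's identity for $N(0,\Sigma)$ reads
$$\mathbb E_\xi[f(x)\varphi(x)]=\sum_l\frac{\langle U_l,\mathbb E_\xi\nabla^l\varphi(x)\rangle}{l!}.$$
In other words, one expands $\mathbb E_\xi\varphi(x+z)$ in $z$ and replaces each $z^{\otimes l}$ by the symmetric tensor $U_l$.

Apply this rule to $\varphi=(\Pi\theta)^{\otimes m}$, using
$$\theta(x+z)=\theta(x)+J_yz+\omega\mathcal B(z\otimes\xi)+\tfrac12\omega\mathcal B(z\otimes z).$$
The result is a sum of $4^m$ tensors. Consider one in which the four terms occur $m_0,m_1,m_2,m_3$ times, and put $j=m_2+2m_3$. Up to permutations of indices, it is obtained from
$$\big[((\Pi J_y)^{\otimes m_1}\otimes I)U_{m_1+j}\big]\otimes\mathbb E_\xi\big[(\Pi\theta(x))^{\otimes m_0}\otimes\xi^{\otimes m_2}\big]$$
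by applying $m_2$ copies of $\omega\Pi\mathcal B$ and $m_3$ copies of $\frac12\omega\Pi\mathcal B$ to disjoint pairs of indices. Its squared norm is thus at most
$$b_{\mathbf m}=(2\omega^2)^{m_2}\,\omega^{2m_3}\,\big|((\Pi J_y)^{\otimes m_1}\otimes I)U_{m_1+j}\big|^2\;\mathbb E_{\xi,\xi'}\big[Z^{m_0}\langle\xi,\xi'\rangle^{m_2}\big].$$

Give the four terms the weights $w_1=1-3\varepsilon_0$ and $w_0=w_2=w_3=\varepsilon_0$. The products of these weights over the $4^m$ tensors sum to one. Weighted Cauchy–Schwarz therefore gives
$$S(y)\le\sum_{m_0+\dots+m_3\le K}\frac{b_{\mathbf m}}{\prod_{i=0}^3m_i!\,w_i^{m_i}}.\tag{10}$$

**Step 3: summation.** For $1\le m\le n$ we have $\|\langle\xi,\xi'\rangle\|_{2m}\le\sqrt{8mn}$. Hence
$$\mathbb E_{\xi,\xi'}\big[Z^{m_0}\langle\xi,\xi'\rangle^{m_2}\big]\le(\mathbb E_{\xi,\xi'}Z^{2m_0})^{1/2}(8m_2n)^{m_2/2}.$$
The sum over $m_0$ in (10) now contributes at most the factor
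$$h(y)=\sum_{m\le K}\frac{(\mathbb E_{\xi,\xi'}Z^{2m})^{1/2}}{m!\,\varepsilon_0^m}.$$

For $1\le j\le2K$, the sum over $m_2+2m_3=j$ contributes at most
$$\sum_{m_2+2m_3=j}\frac{(2\omega^2\sqrt{8jn}/\varepsilon_0)^{m_2}(\omega^2/\varepsilon_0)^{m_3}}{m_2!\,m_3!}\le\frac1{j!}\Big(\frac{7\alpha^2}{\varepsilon_0}\sqrt{\frac jn}\Big)^j.\tag{11}$$
Here we used $1/m_3!\le j^{m_3}/(2m_3)!$ and the binomial theorem.

Let $E$ be exponential with mean one, and define
$$\zeta=\frac{7e\,\alpha^2}{\varepsilon_0}\sqrt{\frac{\min(E,2K)}n}.$$
This variable has the properties stated in the lemma. Since $\mathbb P(E\ge j)=e^{-j}$, the right side of (11) is at most $\mathbb E\zeta^j/j!$.

Insert (9) into (10), use $\Sigma^2\preceq I$ on the remaining $j$ indices, and collect the terms with $m_1+j=l$. On $\mathcal G$ we obtain
$$S(y)\le h(y)\,\mathbb E_\zeta|g_\zeta(y)|^2,\qquad g_\zeta(y)=\bigoplus_{l\ge0}\frac{\big((D+\zeta I)^{1/2}\big)^{\otimes l}\,\nabla^l\bar f(y)}{\sqrt{l!}}.$$

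As a function of $\eta$, the tensor $\nabla^l\bar f(\Gamma^{1/2}\eta)$ has $i$th Hermite coefficient $(I^{\otimes l}\otimes(\Gamma^{1/2})^{\otimes i})F_{l+i}$. By (7) and the binomial theorem,
$$\|g_\zeta\|_{2+\varepsilon}^2\le\sum_{l,i}\frac{\big\langle F_{l+i},\big((D+\zeta I)^{\otimes l}\otimes((1+\varepsilon)\Gamma)^{\otimes i}\big)F_{l+i}\big\rangle}{l!\,i!}=\mathcal E_{\Gamma'+\zeta I}(f).$$
The series converges because $\Gamma'+\zeta I\preceq I$. With $q=1+2/\varepsilon$, Hölder's inequality gives
$$\mathbb E[1_{\mathcal G}S(y)]\le\|h\|_q\;\mathbb E_\zeta\,\mathcal E_{\Gamma'+\zeta I}(f).\tag{12}$$

**Step 4: the factor $h$.** We first record a moment bound. If $B$ is a linear map with $\|B\|\le1$ and $\|B\|_F^2\le nd$, then
$$\big\|\,|B(u\otimes v)|\,\big\|_\ell\le C\sqrt{n(d+\ell)}\qquad(2\le\ell\le2n).\tag{13}$$
Indeed, for fixed $v$, the map $u\mapsto B(u\otimes v)$ has spectral norm at most $|v|$. Its squared Frobenius norm is $v^TNv$, where $N$ is a partial trace of $B^TB$, so $\operatorname{tr}N\le nd$ and $\|N\|\le n$. Applying the Gaussian moment estimate of Appendix A first in $u$ and then in $v$ gives (13).

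Now represent the same pair $(x,x')$ as $x'=\Gamma x+\xi''$, where $\xi''\sim N(0,I-\Gamma^2)$ is independent of $x$. Then
$$Z=\langle\Pi\theta(x),\Pi\theta(\Gamma x)\rangle+\langle\Pi\theta(x),J_{\Gamma x}\xi''\rangle+\langle\Pi\theta(x),\theta(\xi'')\rangle .$$
We bound the three terms separately.

- The first vanishes if $r=0$. Otherwise, apply (13) with $B=\Pi$ and with $B=\Pi(\Gamma_u\otimes\Gamma_v)/r^2$.
- Given $x$, the second is Gaussian with standard deviation at most $\omega r|x|\,|\Pi\theta(x)|$.
- Given $x$, the third is a Gaussian chaos of order two with $L^2$ norm at most $\omega|\Pi\theta(x)|$. Its $L^\ell$ norm is at most $\ell$ times as large.

For $2\le\ell\le n$, these bounds give
$$\|Z\|_\ell\le C\alpha^2\Big[r^2(d+\ell)+\big(r+\sqrt{\ell/n}\big)\sqrt{\ell(d+\ell)}\Big].$$

Let $0<\nu<1$ satisfy $\Lambda\ge q/\nu^2$. For $\ell\le qK$, the hypotheses give $\alpha^2r\le\nu$ and $\alpha^4(d+\ell)/n\le2\nu^2$. Also $\alpha^2r\sqrt{\ell d}\le\nu\ell+\alpha^4r^2d/\nu$. So for an absolute constant $C_1\ge1$ and $1\le m\le K$,
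$$\|Z\|_{qm}\le C_1\nu q\,(m+b),\qquad b=\alpha^4r^2d/\nu^2 .$$

Choose $\nu=\varepsilon\varepsilon_0/(2eC_1q)$. By the inequalities of Minkowski and Jensen, and since $(m+b)^m/m!\le e^{m+b}$,
$$\|h\|_q\le1+\sum_{m=1}^K\frac{\|Z\|_{qm}^m}{m!\,\varepsilon_0^m}\le e^b\sum_{m\ge0}(\varepsilon/2)^m\le e^{\varepsilon+\Lambda\alpha^4r^2d}.$$
Together with (8), (12) and the contribution of $\mathcal G^c$, this proves (6). ∎

## Appendix D: Proof of Theorem 2

For $p=1$, Theorem 4 of Li and Woodruff [9] states that the total variation distance is at most $1/10$ whenever $s\le c/\omega^4$. This is our claim, so let $p\ge2$. Set
$$\delta=\frac1p,\qquad\varepsilon=\frac1{1000p^2},\qquad H_t=10^5p^4\alpha^{2t}d,\qquad K=\lceil6H_p\rceil,$$
and take $\Lambda$ from Lemma 3. Then $\Lambda$ is a fixed polynomial in $p$. For $C$ large, (4) ensures that $n$ exceeds $\alpha^{4p}d$ times each fixed polynomial in $p$ used below. In particular, $\Lambda\alpha^4K\le n$, because $2p+4\le4p$.

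**Truncation.** Let $\mathcal A_t$ be the event that $|\Pi_{\le t}\theta(x)|^2\le H_t$ and $L_t(x)\le e^{H_t}$. Define
$$f_0=1,\qquad f_t(x)=L_t(x)\,1_{\mathcal A_1\cap\dots\cap\mathcal A_t}.$$

In the spiked model,
$$\log L_t=\tfrac12|\Pi_{\le t}\theta|^2+\langle G,\Pi_{\le t}\theta\rangle .$$
Given $x$, the last term is a martingale whose variance is the expectation of $|\Pi_{\le t}\theta|^2$. Lemma 2 and the inequalities of Markov and Chebyshev give $\mathbb P(\mathcal A_t^c\mid\mathcal N)\le42/(10^5p)$. Also $\mathbb P(\mathcal N^c)\le4p^2/n$.

Let $\mathbb E_0$ denote expectation over the answers in the null model, and put $F=\mathbb E_xf_p(x)$. Then
$$\mathbb E_0F=\mathbb P(\mathcal A_1\cap\dots\cap\mathcal A_p)\ge1-10^{-3}.\tag{14}$$

**The potential.** Let $M_t=(1+\delta)I-\bar\Pi_{\le t}$. This matrix is block diagonal and is known before the answer to pass $t$. It satisfies
$$\delta I\preceq M_t\preceq(1+\delta)I,\qquad M_{t-1}=M_t+\bar\Pi_t .$$
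For $0\le\rho\le1/2$, define $\Psi_t(\rho)=\mathbb E_0\,\mathcal E_{\rho M_t}(f_t)$. We prove by induction that
$$\Psi_t(\rho)\le\exp(3t\varepsilon+b_t\rho^2),\qquad b_t=8\cdot10^5\,\Lambda p^4(1+\delta)^{6t}\alpha^{4t}d.\tag{15}$$
The case $t=0$ holds because $\Psi_0=1$. Let $t\ge1$ and $\rho_*=1/(2\Lambda\alpha^2)$.

**Case $\rho\le\rho_*$.** Put $f=f_{t-1}1\{|\Pi_t\theta|^2\le H_t\}$, so that $0\le f_t\le f\,L_t/L_{t-1}$. In the null model, given the earlier answers,
$$\mathbb E_0\Big[\frac{L_t(x)L_t(x')}{L_{t-1}(x)L_{t-1}(x')}\Bigm|\text{past}\Big]=e^{\langle\theta(x),\Pi_t\theta(x')\rangle}.$$

Apply Lemma 3 with $\Pi=\Pi_t$, $\Gamma=\rho M_t$ and $r=(1+\delta)\rho$. Since $\alpha\ge1$ and $\varepsilon I\preceq\delta M_{t-1}$,
$$\Gamma'\preceq\alpha^2(1+\delta)\rho\,(M_t+\bar\Pi_t+\varepsilon I)\preceq\kappa\rho M_{t-1},\qquad\kappa=(1+\delta)^2\alpha^2 .$$
Also $\zeta I\preceq p\zeta M_{t-1}$ and $\kappa\rho+p\zeta\le1/2$. The remainder in (6) is at most $2^{1-K}e^{2H_p}\le\varepsilon$. The two monotonicity properties of (5) now give
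$$\Psi_t(\rho)\le e^{\varepsilon+4\Lambda\alpha^4d\rho^2}\;\mathbb E_\zeta\Psi_{t-1}(\kappa\rho+p\zeta)+\varepsilon .$$

We have $(\kappa\rho+p\zeta)^2\le(1+\delta)\kappa^2\rho^2+2p^3\zeta^2$. The quantity $b_{t-1}\alpha^4$ is at most a fixed polynomial in $p$ times $\alpha^{4p}d$. So the tail bound for $\zeta$ and (4) give
$$\mathbb E\,e^{2p^3b_{t-1}\zeta^2}\le\big(1-2p^3b_{t-1}\Lambda\alpha^4/n\big)^{-1}\le e^\varepsilon .$$
Finally, $4\Lambda d\le\delta b_{t-1}$, so
$$4\Lambda\alpha^4d+(1+\delta)\kappa^2b_{t-1}\le b_t .$$
Hence $\Psi_t(\rho)\le e^{(3t-1)\varepsilon+b_t\rho^2}+\varepsilon$, which implies (15).

**Case $\rho_*<\rho\le1/2$.** Let $r=(1+\delta)\rho$. By (7) and $0\le f_t\le e^{H_t}$,
$$\mathcal E_{\rho M_t}(f_t)\le\|f_t\|_{1+r}^2\le e^{4\rho H_t}(\mathbb E_xf_t)^{2/(1+r)} .$$
Jensen's inequality and the first case at $\rho=0$ give $\Psi_t(\rho)\le e^{4\rho H_t+3t\varepsilon}$. Since $2t+2\le4t$,
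$$4\rho H_t\le8\Lambda\alpha^2H_t\,\rho^2\le b_t\rho^2 .$$
This completes the induction.

**Conclusion.** By (15), $\mathbb E_0F^2=\Psi_p(0)\le e^{3p\varepsilon}$. The likelihood ratio $\mathbb E_xL_p(x)$ of the two models is at least $F$. With (14), the total variation distance is therefore at most
$$\mathbb E_0(1-F)_+\le\big(\mathbb E_0(1-F)^2\big)^{1/2}\le\big(e^{3p\varepsilon}-1+2\cdot10^{-3}\big)^{1/2}<\tfrac1{10}.$$
Averaging over the private randomness preserves this bound. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

**Upper bound.** Let $d$ be the least integer exceeding $\max\{500,\,16k,\,160^2n/T_p(\gamma)^4\}$. If $d\le n$, apply Theorem 1(b), whose failure probability is below $0.03$. If $d>n$, read the whole matrix. In either case the width is at most $nd$.

**Lower bound.** Suppose that $s\ge n$ and $(2p)^CT_p(\gamma)^4s\le n^2$ with $C$ large. In particular, $n\ge(2p)^C$. Set
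$$a=\operatorname{arccosh}\gamma,\qquad\alpha=e^{a+1/p},\qquad\eta=\frac1{100p^2},\qquad\tau=2(1+\eta)\sqrt n .$$
Then $\alpha^{4p}\le16e^4T_p(\gamma)^4$, so Theorem 2 applies. With probability at least $0.99$ we have $\|G\|\le\tau$, and then also $\sigma_2(G+\theta)\le\tau$.

To bound $\sigma_1(G+\theta)$ from below, we use the bidiagonal model for a spiked Gaussian matrix [19]. Rotate $u$ onto $e_1$. The matrix becomes a standard Gaussian matrix with its first row multiplied by $(1+\omega^2|u|^2)^{1/2}$. Householder bidiagonalization starting from that row produces the successive entries
$$(1+\omega^2|u|^2)^{1/2}\chi_n,\ \ \chi_{n-1},\ \ \chi_{n-1},\ \ \chi_{n-2},\ \ \chi_{n-2},\ \dots$$
with independent chi variables. So $\sigma_1(G+\theta)$ is the largest eigenvalue of the adjacency matrix of a path with these edge weights.

Let $N=10p^2$. With probability at least $0.99$, $|u|$ and the first $N$ chi variables all exceed $(1-\eta)\sqrt n$. The first $N$ weights then dominate $(1-\eta)^2\sqrt n$ times the weights $\sqrt{1+\alpha^2},1,1,\dots$.

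The infinite path with the latter weights has eigenvalue $\alpha+\alpha^{-1}$, with positive eigenvector
$$\big((1+\alpha^2)^{-1/2},\ \alpha^{-1},\ \alpha^{-2},\ \dots\big).$$
Truncating this vector after $\alpha^{-N}$ lowers its Rayleigh quotient by at most $\alpha^{1-2N}\le\eta$. Therefore
$$\sigma_1(G+\theta)\ge2(1-\eta)^3\cosh(a+1/p)\sqrt n\ge2(1-\eta)^3(1+50\eta)\gamma\sqrt n\ge\gamma\tau .$$

An algorithm that reveals ranks up to $k\ge1$ at gap $\gamma$ would thus return $0$ with probability at least $0.65$ in the null model. It would return $1$ with probability at least $0.65$ in the spiked model. This contradicts Theorem 2 and proves Theorem 3.

**Corollary 1(a).** An approximation of the spectral norm within $\gamma$ reveals ranks up to $1$ at every gap $\gamma'>\gamma$. Take $\gamma'=2\gamma$. The lower bound follows from (1), because $T_p(2\gamma)\le(4\gamma)^p$ and $(2p)^{1/p}\le2$. The upper bound is Theorem 1(a) with $d=\lfloor s/n\rfloor$.

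**Corollary 1(b).** The claim for ranks follows from (1) and $\frac12e^{pa}\le T_p(\gamma)\le e^{pa}$. Letting $\gamma'\downarrow\gamma$ gives the lower bound for the norm.

For the upper bound, fix a small $\eta>0$ and let $\gamma_0=\gamma/(1+\eta)>1$. Take $d=\lfloor s/n\rfloor$ and the least $p$ with $T_p(\gamma_0)^2>160\sqrt{n/d}$. Return $0$ if $\hat\sigma_1=0$. Otherwise, run test (3) for $i=1$ at every
$$\tau\in(1+\eta)^{\mathbb Z}\cap[\hat\sigma_1/n,\ (1+\eta)\hat\sigma_1].$$

By Theorem 1(a), $\sigma_1\le\hat\sigma_1\le n\sigma_1$ with probability $1-o(1)$. The tested values then belong to a set of $O(\log n)$ values determined by $A$. By a union bound, Theorem 1(b) holds at all of them with probability $1-o(1)$.

Let $\tau$ be the least tested value at which the test rejects. Then $\sigma_1<\gamma_0\tau$. The first grid point at or above $\sigma_1$ is tested and rejects, so $\tau\le(1+\eta)\sigma_1$. Thus $\gamma_0\tau\in[\sigma_1,\gamma\sigma_1]$. Now let $\eta\downarrow0$.

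**Corollary 1(c).** The Schatten $m$-norm lies between $\|A\|$ and $n^{1/m}\|A\|$. Apply (a) with an approximation factor of order $n^{1/m}$, and note that $n^{2-4p/m}/n\to\infty$. ∎
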